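# SELECTING THE OPTIMUM NONNEGATIVE KERNEL FROM THE DATA FOR BOUNDED DENSITIES ABOVE A LOGARITHMIC SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative kernel that minimizes the IMSE of the Rosenblatt–Parzen estimator depends on the unknown density $f$. Epanechnikov, van Eeden, and Ghosh and Huang found three different answers for three kinds of density. In each dimension $d$ we construct one rule for choosing a nonnegative kernel from the data whose IMSE is asymptotically no larger than the infimum over *all* nonnegative kernels and bandwidths. We assume that $f$ is bounded and that $\int[f(x+h)-f(x)]^2dx=O(|\log|h||^{-\beta})$ for some $\beta>4/d$, so jumps are allowed. For $\beta<4/d$ no estimator has this property. None has it, even for smooth $f$, if the infimum includes signed kernels. The proof builds a nearly optimum kernel from a polylogarithmic number of cosines. The rule is a finite but very large search.

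*Key words and phrases:* Optimal kernels, kernel selection, discontinuous densities, oracle inequalities, sparsification.

## 1. Introduction

Suppose that a sample $X_1,\dots,X_n$ is drawn from an unknown square-integrable density $f$ on $\mathbb R^d$. Write $\|\cdot\|$ for the $L^2$ norm and $\mathcal W$ for the set of all square-integrable probability densities on $\mathbb R^d$. Each *kernel* $w\in\mathcal W$ gives the estimator of Rosenblatt (1956) and Parzen (1962),

$$f_{n,w}(x)=n^{-1}\sum_{i=1}^n w(x-X_i).\tag{1.1}$$

No bandwidth is displayed, because $\mathcal W$ already contains every rescaling $w_b(x)=b^{-d}w(x/b)$ and every image of $w$ under a bandwidth matrix. The integrated mean square error (IMSE) of (1.1) is

$$R_n(f,w)=E\|f_{n,w}-f\|^2=n^{-1}\|w\|^2+\|w*f-f\|^2-n^{-1}\|w*f\|^2 .\tag{1.2}$$

The best that any choice of bandwidth and kernel can achieve is therefore

$$R_n^*(f)=\inf_{w\in\mathcal W}R_n(f,w).\tag{1.3}$$

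The kernels in (1.3) need not be smooth or unimodal, and their shape may depend on both $f$ and $n$.

The classical approach is to restrict $f$, expand (1.2) for small bandwidths and solve a variational problem. For $d=1$ this gives the parabolic kernel when $f''$ is square-integrable (Epanechnikov (1969)) and the Laplace kernel when $f$ has jumps (van Eeden (1985)). Ghosh and Huang (1992) found a third kernel, made of exponentials and sinusoids. It is optimum for the folded estimator of Schuster (1985), and for (1.1) when $f$ has corners at the ends of its support. Each answer presupposes that the singularities of $f$ are known. This raises the question whether (1.3) can be reached without such knowledge.

For a given kernel, the bandwidth can be learned. Cross-validation is asymptotically optimal essentially whenever $f$ is bounded (Stone (1984)), and Wegkamp (1999) studies a version based on sample splitting. For the shape of the kernel, oracle inequalities with leading constant tending to one are known for a prescribed finite collection and its linear or convex combinations (Rigollet and Tsybakov (2007), Lerasle et al. (2016)). They are also known for kernels on the line whose Fourier transform is nonnegative and decreasing in $|t|$ (Dalelane (2005), Rigollet (2006)). That class includes signed kernels but excludes the parabolic one. In signal denoising, Harchaoui et al. (2015) imitate an unknown convolution filter, up to factors that involve logarithms and the norm of the filter.

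These results do not cover (1.3), and the obvious approaches fail. The cross-validation criterion is unbounded below on $\mathcal W$, as a narrow spike at $X_1-X_2$ shows. Treating a kernel as a mixture of many translations leads to the convex aggregation remainder, of order at least $n^{-1/2}$ (Juditsky and Nemirovski (2000)). This is not negligible in any of the three classical cases.

We show that (1.3) can nevertheless be reached, and we find how much smoothness this takes. For $\beta>0$ let $\mathcal F_\beta$ be the family of bounded densities with

$$\|f(\cdot+h)-f\|^2=O\big(|\log|h||^{-\beta}\big)\quad\text{as }h\to0.\tag{1.4}$$

This condition is very weak. A bounded density lies in every $\mathcal F_\beta$ if it has bounded variation or any positive Sobolev smoothness. In particular, the three families considered by Ghosh and Huang are included.

Section 2 contains the main result (Theorem 2.1): a single data-based kernel has IMSE at most $(1+o(1))R_n^*(f)$ for every $f\in\mathcal F_\beta$ with $\beta>4/d$. A finite-sample version is given in Theorem 2.2. Section 3 compares the rule with the classical kernels and extends it to the folded estimator on a half-line. Section 4 shows that the exponent $4/d$ cannot be lowered and that nonnegativity cannot be dropped. The case $\beta=4/d$ is left open.

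## 2. A selected kernel and the main result

Throughout this section, $C$ denotes a constant depending only on $d$, which may change from line to line. Put

$$Q=[-\tfrac12,\tfrac12]^d,\qquad \ell(t,x)=1-\cos(t\cdot x),\qquad F(y)=\log(1+e^y).$$

We use kernels that vanish outside $Q$ and have the form

$$v(x)=Z^{-1}F\Big(c-\sum_{j=1}^m a_j\,\ell(t_j,x)\Big),\qquad x\in Q,\tag{2.1}$$

where $a_j\ge0$, $t_j\in\mathbb R^d$, and $Z$ makes the integral equal to one.

Let $\varepsilon$, $T$ and $M$ be tuning constants, with $T\ge n$. Take $m=\lceil C_0\varepsilon^{-4}(\log n)^6\rceil$, where $C_0=C_0(d)$ is fixed in the proof of Lemma 2.2. Let $\mathcal L(\varepsilon,T)$ be the list of kernels (2.1) such that

$$|c|\le n,\qquad \sum_j a_j\le n^4,\qquad |t_j|\le T,$$

and such that $c$, the $a_j$ and the coordinates of the $t_j$ are integer multiples of $n^{-5}$. The list does not depend on $f$, and

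$$\log\#\mathcal L(\varepsilon,T)\le C\varepsilon^{-4}(\log n)^6\log T.\tag{2.2}$$

Set aside the last $k=\lfloor\varepsilon n\rfloor$ observations. Among the estimators $g=f_{n-k,v}$ with $v\in\mathcal L(\varepsilon,T)$, let $\tilde f_n$ be the first that minimizes

$$\|g\|^2-\frac2k\sum_{i=n-k+1}^n\min\{g(X_i),M/\varepsilon\}.\tag{2.3}$$

Thus $\tilde f_n$ is an ordinary kernel estimator with a nonnegative kernel, and is itself a density.

**THEOREM 2.1.** *Let $\tilde f_n$ be computed, for large $n$, with*

$$\varepsilon=1/\log n,\qquad M=\log n,\qquad \log T=\log n+n^{d/(d+4)}(\log n)^{-14}.\tag{2.4}$$

(i) *If $f\in\mathcal F_\beta$ for some $\beta>4/d$, then*

$$\limsup_{n\to\infty}\frac{E\|\tilde f_n-f\|^2}{R_n^*(f)}\le1.\tag{2.5}$$

(ii) *If $f$ is only assumed bounded, then for every $w\in\mathcal W$, (2.5) holds with $\inf_{b>0}R_n(f,w_b)$ in the denominator.*

For the finite-sample statement, let $R_n^Q(f)$ be the infimum of (1.2) over the kernels in $\mathcal W$ that vanish outside $Q$. Lemma 2.4 will show that $R_n^Q(f)/R_n^*(f)\to1$ for every square-integrable $f$. A hat denotes the Fourier transform. Put

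$$S_f(dt)=(2\pi)^{-d}|\hat f(t)|^2dt,\qquad \tau(T)=S_f\{|t|>T\}.$$

**THEOREM 2.2.** *There is $n_0=n_0(d)$ such that the following hold for $n\ge n_0$, $n^{-1/4}\le\varepsilon\le1/2$ and $T\ge n$. If $\|f\|^2\le n$, then*

$$\min_{v\in\mathcal L(\varepsilon,T)}R_n(f,v)\le(1+C\varepsilon)R_n^Q(f)+4\tau(T)+C\|f\|^2/n.\tag{2.6}$$

*If $f\le M\le n$, then*

$$E\|\tilde f_n-f\|^2\le(1+C\varepsilon)R_n^Q(f)+C\tau(T)+\frac{CM(\log n)^6\log T}{\varepsilon^6\,n}.\tag{2.7}$$

Some comments may help before the proofs. Condition (1.4) is equivalent to

$$\tau(T)=O\big((\log T)^{-\beta}\big).\tag{2.8}$$

Indeed, $\|f(\cdot+h)-f\|^2=2\int\ell(t,h)S_f(dt)$. The average of this over $|h|\le1/T$ is at least $\tau(T)/C$. Conversely, splitting the integral at $|t|=|h|^{-1/2}$ bounds it by $|h|\,\|f\|^2+4\tau(|h|^{-1/2})$.

If $f$ is bounded and $\tau$ decays like some power, one may take $\log T=(\log n)^2$ in (2.4). The additive terms in (2.7) are then $n^{-1}$ times a power of $\log n$. Up to logarithms, choosing among all nonnegative kernels then costs as much as estimating one parameter.

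The function $F$ is a rounded version of $y\mapsto\max(y,0)$, and the sum in (2.1) is the squared distance between the images of $x$ and $0$ under the map $x\mapsto((a_j/2)^{1/2}e^{it_j\cdot x})_{j\le m}$. So (2.1) is a rounded Epanechnikov kernel on an $m$-dimensional torus. Since $m$ does not depend on $T$, we may let $T\to\infty$ in (2.6). For every square-integrable $f$, a torus of polylogarithmic dimension thus suffices to come within a factor $1+o(1)$ of (1.3).

The theorems concern what is statistically attainable. We do not give an efficient algorithm for minimizing (2.3), and the powers of $\log n$ have not been optimized.

The proofs rest on four lemmas. The first is the reason that $\mathcal W$ is effectively small. It uses sampling by sensitivities (Langberg and Schulman (2010)). The idea of bounding sensitivities by counting subset sums comes from the sparsification of Cayley graphs (Hsieh et al. (2025), Basu et al. (2025); see also Khanna et al. (2024)). Those bounds grow with the logarithm of the order of the group, which here would bring in powers of $\log T$. We allow a small exceptional set and count volumes instead. This removes all dependence on the frequencies, in the spirit of Chang (2002), and is what yields the exponent $4/d$. We write $|A|$ for the Lebesgue measure of a set $A$.

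**LEMMA 2.1.** *Let $P$ be a probability measure on $\mathbb R^d$ and $G(x)=\int\ell(t,x)P(dt)$. Let $0<\theta\le1$, $0<\eta\le1/3$ and $L=\log(1/\eta)$. There are $m\le C\theta^{-2}L^4$ points $t_j$ in the support of $P$, and weights $a_j\ge0$ with $\sum a_j\le CL^3$, such that*

$$\Big|\sum_{j=1}^m a_j\ell(t_j,x)-G(x)\Big|\le\theta G(x)+2\eta\tag{2.9}$$

*for all $x\in Q$ outside a set of measure at most $5\eta$.*

**PROOF.** Let $D$ be the least integer $D\ge2$ with $2^{D-2}\eta^2>D^d$. Then $D\le CL$. Given any points $t_1,\dots,t_q$, call the index $i$ *isolated* if the set

$$A_i=\Big\{x\in Q:\ \ell(t_i,x)>25D\sum_{j\ne i}\ell(t_j,x)\Big\}$$

has measure at least $\eta^2/2$. We first show that fewer than $D$ indices are isolated.

Suppose that $1,\dots,D$ are isolated. The functions $p_j(x)=\ell(t_j,x)^{1/2}=2^{-1/2}|e^{it_j\cdot x}-1|$ are even and subadditive. By the Cauchy–Schwarz inequality,

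$$\sum_{j\le D,\ j\ne i}p_j(x)\le p_i(x)/5\qquad(x\in A_i,\ i\le D).\tag{2.10}$$

Relabel so that $r=\sup_{A_D}p_D$ is the smallest of the positive numbers $\sup_{A_i}p_i$, $i\le D$. For each $i<D$ choose $x_i\in A_i$ with $p_i(x_i)>r/2$.

Consider the $2^{D-1}$ translates of $A_D$ by subset sums of $x_1,\dots,x_{D-1}$. If two of them meet, then $\sum_{i\in I}\pm x_i=y-y'$ for some nonempty $I\subset\{1,\dots,D-1\}$ and some $y,y'\in A_D$. For each $j\in I$, subadditivity gives

$$p_j(x_j)\le\sum_{i\in I,\ i\ne j}p_j(x_i)+p_j(y)+p_j(y').$$

Sum over $j\in I$ and apply (2.10). With $\Sigma=\sum_{j\in I}p_j(x_j)$ we obtain $\Sigma\le\Sigma/5+2r/5$, that is, $\Sigma\le r/2$. This contradicts the choice of the $x_j$. The translates are therefore disjoint. They all lie in the cube $DQ$, so $2^{D-1}\eta^2/2\le D^d$, contrary to the choice of $D$. This proves the claim.

Next define

$$\rho(t,x)=\frac{\ell(t,x)}{G(x)+\eta},\qquad \sigma(t)=\min\big\{u\ge1:\ |\{x\in Q:\rho(t,x)>u\}|\le\eta^2\big\}.$$

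The function $\sigma$ is measurable, and $1\le\sigma\le2/\eta$. Draw $t_1,\dots,t_q$ independently from $P$. By the claim and symmetry, index $1$ is isolated with probability at most $D/q$.

Condition on a value of $t_1$ with $\sigma(t_1)>100Dq$. The set $B=\{x\in Q:\rho(t_1,x)>100Dq\}$ then has measure greater than $\eta^2$. For $x\in B$, Markov's inequality gives

$$\Pr(x\notin A_1\mid t_1)\le25Dq\,G(x)/\ell(t_1,x)\le1/4.$$

Hence $E(|B\setminus A_1|\mid t_1)\le|B|/4$. With conditional probability at least $1/2$ we thus have $|A_1|\ge|B|/2$, so that index $1$ is isolated. Consequently $P(\sigma>100Dq)\le2D/q$ for all $q\ge1$, and

$$\bar\sigma:=\int\sigma\,dP\le100D\Big(1+\sum_{1\le q\le2/\eta}\frac{2D}q\Big)\le CL^3.\tag{2.11}$$

Finally, let $m=\lceil3\bar\sigma\theta^{-2}\log(2/\eta)\rceil$. Draw $t_1,\dots,t_m$ independently from $\sigma\,dP/\bar\sigma$ and put $a_j=\bar\sigma/(m\sigma(t_j))$. Then $\sum a_j\le\bar\sigma$. Write $\ell=\ell_1+\ell_2$, where $\ell_1(t,x)=\ell(t,x)1\{\rho(t,x)\le\sigma(t)\}$, and let

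$$\Delta_i(x)=\sum_j a_j\ell_i(t_j,x)-\int\ell_i(t,x)P(dt),\qquad i=1,2.$$

For fixed $x$, the variables $ma_j\ell_1(t_j,x)/(G(x)+\eta)$ are independent, lie in $[0,\bar\sigma]$ and have mean at most one. Their variance is therefore at most $\bar\sigma$, and Bernstein's inequality yields

$$\Pr\{|\Delta_1(x)|>\theta(G(x)+\eta)\}\le2\exp\{-3m\theta^2/(8\bar\sigma)\}\le\eta.$$

The definition of $\sigma$ gives $\int_Q\ell_2(t,x)dx\le2\eta^2$ for every $t$. So $E\int_Q|\Delta_2|\le4\eta^2$, and the set where $|\Delta_2|>\eta$ has expected measure at most $4\eta$. The set where (2.9) fails thus has expected measure at most $5\eta$, and some outcome of the draw has the required property. □

For a finite measure $S$ on $\mathbb R^d$, a kernel $w$ and a function $u\in L^1\cap L^2$, define

$$J(w)=\frac{\|w\|^2}n+\int|1-\hat w|^2dS,\qquad \Lambda(u)^2=\frac{\|u\|^2}n+\int\Big\{\int\ell(t,x)u(x)dx\Big\}^2S(dt).$$

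Let $J^*$ be the infimum of $J$ over $\mathcal W$, and $J^Q$ the infimum over kernels vanishing outside $Q$. When $S=S_f$, (1.2) gives

$$J(w)-\|f\|^2/n\le R_n(f,w)\le J(w).\tag{2.12}$$

The functional $\Lambda$ is a norm. It is invariant under $x\mapsto-x$, and it is monotone: $0\le u\le u'$ implies $\Lambda(u)\le\Lambda(u')$. For $w\in\mathcal W$ we have $\Lambda(w)^2\le J(w)$, with equality if $w$ is even. Restricting $w$ to $Q$, taking the even part and renormalizing therefore shows that

$$J^Q\le J(w)\Big/\Big(\int_Qw\Big)^2.\tag{2.13}$$

**LEMMA 2.2.** *Let $n$, $\varepsilon$ and $T$ be as in Theorem 2.2. If $S$ is carried by $\{|t|\le T\}$ and has total mass at most $n$, then some $v\in\mathcal L(\varepsilon,T)$ satisfies $J(v)\le(1+C\varepsilon)J^Q$.*

**PROOF.** All numerical inequalities below hold once $n_0$ is large enough. Put

$$N=nJ^Q,\qquad\lambda=\varepsilon^{-1}\log n,\qquad\gamma=N/\lambda.$$

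Every kernel on $Q$ has norm at least one, and the uniform kernel has $nJ\le1+4n^2$. Hence $1\le N\le5n^2$ and $n^{-1/2}\le\gamma\le n^2$.

We first find a nearly optimum kernel of the form (2.1) with an integral in place of the sum. For a continuous even density $w$ on $Q$, let

$$\Pi_w=(n/\gamma)(1-\hat w)S,\qquad\psi_w(x)=\int\ell(t,x)\Pi_w(dt).$$

Since $0\le1-\hat w\le2$, the measure $\Pi_w$ is nonnegative with mass at most $n^3$, and the functions $\psi_w$ are uniformly bounded and equicontinuous. There is a unique $c_w$ with $\int_Q\gamma F(c_w-\psi_w)=1$, and $|c_w-c_{w'}|\le\sup_Q|\psi_w-\psi_{w'}|$.

Thus $w\mapsto\gamma F(c_w-\psi_w)$ is a continuous map of a closed convex subset of $C(Q)$ into a compact part of itself. By Schauder's theorem it has a fixed point $w$. Dropping subscripts,

$$w=\gamma F(y),\qquad y=c-\psi.$$

Because $F(y)-y=F(-y)$,

$$w+\gamma\psi=\gamma c+\gamma F(-y)\quad\text{on }Q.\tag{2.14}$$

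For any kernel $v$ on $Q$, convexity of $\Lambda^2$ and (2.14) give

$$nJ(v)-nJ(w)\ge2\int_Q(w+\gamma\psi)(v-w)\ge-2\gamma\int_QF(-y)w.$$

Where $y\ge-2\log n$ we have $F(-y)\le1+2\log n$. Elsewhere $F(-y)w\le\gamma(1+|y|)e^{-|y|}\le1+2\log n$. The last integral is therefore at most $6\log n$, and

$$nJ(w)\le N+12\gamma\log n=(1+12\varepsilon)N.\tag{2.15}$$

Integrating (2.14) against $w$ gives $\gamma c\le nJ(w)\le7N$. Also $1=\int w\le\gamma e^c$, so $c\ge-2\log n$. Hence $|c|\le7\lambda\le n$.

Now apply Lemma 2.1 to $\Pi$, normalized to have mass one, with $\theta=\varepsilon/(10\lambda)$ and $\eta=n^{-10}$. (If $\Pi=0$, take all $a_j=0$.) After multiplying back by the mass of $\Pi$, we have a sum of at most $C_0\varepsilon^{-4}(\log n)^6\le n^2$ terms with $\sum a_j\le n^4$. This defines $C_0$.

Round $c$, the $a_j$ and the coordinates of the $t_j$ toward zero to multiples of $n^{-5}$. This changes $c-\sum a_j\ell(t_j,x)$ by at most $C/n$ on $Q$. Call the rounded function $\tilde y$, and put $u=\gamma F(\tilde y)1_Q$. Then $v=u/\int u$ belongs to $\mathcal L(\varepsilon,T)$, and

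$$|\tilde y-y|\le\theta\psi+\varepsilon$$

outside a set $B\subset Q$ with $|B|\le5n^{-10}$.

We compare $u$ with $w$ in three regions.

- Outside $B$, where $\psi\le10\lambda$, we have $|\tilde y-y|\le2\varepsilon$. Since $0\le F'\le F$, it follows that $e^{-2\varepsilon}w\le u\le e^{2\varepsilon}w$.
- Outside $B$, where $\psi>10\lambda$, both $y$ and $\tilde y$ are at most $-3\lambda+2\varepsilon\le-4\log n$. So $u$ and $w$ are at most $n^{-2}$.
- On $B$, both $u$ and $w$ are at most $\gamma F(7\lambda)\le8N\le40n^2$.

With $r=n^{-2}1_Q+40n^21_B$, we conclude that

$$e^{-2\varepsilon}w-r\le u\le e^{2\varepsilon}w+r,\qquad\int r\le\|r\|\le2n^{-2}.$$

Moreover $\Lambda(r)^2\le(n^{-1}+4n)\|r\|^2\le\varepsilon^2/n\le\varepsilon^2J^Q$. As $v$ is even and $\Lambda$ is a monotone norm,

$$J(v)^{1/2}=\frac{\Lambda(u)}{\int u}\le\frac{e^{2\varepsilon}J(w)^{1/2}+\varepsilon(J^Q)^{1/2}}{e^{-2\varepsilon}-2n^{-2}}.$$

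The lemma now follows from (2.15). □

The third lemma is the usual sample-splitting argument. The truncation in (2.3) makes it unnecessary to bound the candidates.

**LEMMA 2.3.** *Let $f\le M$ and $0<\varepsilon\le1/2$. Let $\mathcal G$ be a finite nonrandom set of nonnegative functions in $L^2$, and let $\tilde g$ minimize (2.3) over $\mathcal G$. Then*

$$E\|\tilde g-f\|^2\le(1+6\varepsilon)\min_{g\in\mathcal G}\|g-f\|^2+\frac{12M(1+\log\#\mathcal G)}{\varepsilon k}.$$

**PROOF.** Write $\bar g=\min(g,M/\varepsilon)$. The expectation of (2.3), plus $\|f\|^2$, equals $\|g-f\|^2+2\int(g-\bar g)f$. Where $g>M/\varepsilon$,

$$(g-f)^2\ge4(g-\bar g)(M/\varepsilon-f)\ge2(g-\bar g)f/\varepsilon.$$

So that quantity lies between $\|g-f\|^2$ and $(1+\varepsilon)\|g-f\|^2$.

Let $g_0$ be the member of $\mathcal G$ closest to $f$. Let $\xi(g)$ be the average of $\bar g-\bar g_0$ over the $k$ observations, minus its expectation. The definition of $\tilde g$ gives

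$$\|\tilde g-f\|^2\le(1+\varepsilon)\|g_0-f\|^2+2\xi(\tilde g).$$

Now $|\bar g-\bar g_0|\le M/\varepsilon$ and $\int(\bar g-\bar g_0)^2f\le M\|g-g_0\|^2$. By Bernstein's inequality, with probability at least $1-e^{-z}\#\mathcal G$, every $g\in\mathcal G$ satisfies

$$2\xi(g)\le2\Big(\frac{2Mz}k\Big)^{1/2}\|g-g_0\|+\frac{2Mz}{\varepsilon k}\le\varepsilon\|g-f\|^2+\varepsilon\|g_0-f\|^2+\frac{6Mz}{\varepsilon k}.$$

On this event $\|\tilde g-f\|^2\le(1+6\varepsilon)\|g_0-f\|^2+12Mz/(\varepsilon k)$. Integration over $z>0$ completes the proof. □

**LEMMA 2.4.** *Let $S$ be a fixed finite measure with a continuous density that is positive at the origin. Then, as $n\to\infty$,*

$$J^*\to0,\qquad J^Q/J^*\to1,\qquad\liminf n^{4/(d+4)}J^*>0.$$

*Moreover, $\int_Qw_n\to1$ for every sequence of kernels with $J(w_n)\to0$.*

**PROOF.** For a fixed kernel, $J(w_b)\to0$ if $b\to0$ and $nb^d\to\infty$. Hence $J^*\to0$.

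Integration over a small ball about the origin shows that $\int\ell(t,x)S(dt)$ is at least a positive multiple of $\min(|x|^2,1)$. Integrate this against $w$ and use the Cauchy–Schwarz inequality. We get a constant $A$, depending on $S$, with

$$\int\min(|x|^2,1)w(x)dx\le A\,J(w)^{1/2}\qquad(w\in\mathcal W).$$

This proves the last assertion, and then $J^Q/J^*\to1$ follows from (2.13).

If $r^2=2AJ(w)^{1/2}\le1$, then $w$ gives mass at least $1/2$ to the ball of radius $r$. Hence $1/4\le Cr^d\|w\|^2\le Cr^dnJ(w)$. So $nJ(w)^{1+d/4}$ is bounded below by a positive constant, which gives the lower bound for $J^*$. □

**PROOF OF THEOREM 2.2.** Take $S=S_f$, and let $J_T$ be the functional formed from the restriction of $S_f$ to $\{|t|\le T\}$. Then $J_T\le J\le J_T+4\tau(T)$. Lemma 2.2, applied to $J_T$, gives

$$\min_{v\in\mathcal L(\varepsilon,T)}J(v)\le(1+C\varepsilon)J^Q+4\tau(T).\tag{2.16}$$

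Together with (2.12), this proves (2.6).

If $f\le M\le n$, then $\|f\|^2\le M\le n$. Apply Lemma 2.3 conditionally on $X_1,\dots,X_{n-k}$, and take expectations. We have $R_{n-k}(f,v)\le(1+2\varepsilon)J(v)$ and $k\ge\varepsilon n/2$. By (2.2),

$$E\|\tilde f_n-f\|^2\le(1+C\varepsilon)\min_{v\in\mathcal L(\varepsilon,T)}J(v)+\frac{CM(\log n)^6\log T}{\varepsilon^6n}.\tag{2.17}$$

Now (2.7) follows from (2.12), (2.16) and (2.17). □

**PROOF OF THEOREM 2.1.** For large $n$ we have $f\le M$. Under (2.4), the last term of (2.7) and of (2.17) is $o(n^{-4/(d+4)})$. By Lemma 2.4 and (2.12), it is therefore $o(R_n^*(f))$, and $R_n^Q(f)/R_n^*(f)\to1$. If $\beta>4/d$, then (2.8) gives $\tau(T)=o(n^{-4/(d+4)})$ as well. So (i) follows from (2.7).

For (ii), choose $b_n$ so that the kernel $w^{(n)}=w_{b_n}$ has IMSE within $1/n$ of $\inf_bR_n(f,w_b)$. Then $J(w^{(n)})$ is asymptotic to this infimum and tends to zero. In particular $nb_n^d\to\infty$, and hence $nb_n\to\infty$. By the Riemann–Lebesgue lemma, the Fourier transform of $w^{(n)}$ tends to zero uniformly on $\{|t|>n\}$. Thus, uniformly in $U\ge n$,

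$$J_U(w^{(n)})+\tau(U)\le(1+o(1))J(w^{(n)}).\tag{2.18}$$

Among the numbers $U=n^{1+5i}$ with integer $0\le i\le\log n$, there is one with $\tau(U)-\tau(n^5U)\le\tau(n)/\log n$. For large $n$ it is at most $T$. Lemma 2.2, (2.13) and the last assertion of Lemma 2.4 give a kernel $v\in\mathcal L(\varepsilon,U)\subset\mathcal L(\varepsilon,T)$ with

$$J_U(v)\le(1+o(1))J_U(w^{(n)}).$$

Since $F'\le F$, we have $|\nabla v|\le n^4Uv$ on $Q$. The integral of $v$ over any face of $Q$ is at most $1+\int_Q|\nabla v|$. Integration by parts therefore gives $|\hat v(t)|\le Cn^4U/|t|$, which is at most $C/n$ for $|t|>n^5U$. By (2.18),

$$J(v)\le J_U(v)+\frac{4\tau(n)}{\log n}+(1+C/n)^2\tau(U)\le(1+o(1))J(w^{(n)}).$$

Substitution in (2.17) proves (ii). □

## 3. Relative efficiency and the folded estimator

Let $d=1$ and suppose that $f$ vanishes on $(-\infty,0)$. For an even kernel $w$, Schuster's estimator is

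$$f^\circ_{n,w}(x)=\{f_{n,w}(x)+f_{n,w}(-x)\}1\{x\ge0\}.$$

Let $R_n^\circ(f)$ be the infimum of its IMSE over all even $w\in\mathcal W$. Ghosh and Huang (1992) showed that folding improves the rate at a jump but can worsen the constant at a point of continuity. The data can also decide whether to fold.

**COROLLARY 3.1.** *Let $f\in\mathcal F_\beta$ with $\beta>4$, and let $f$ vanish on $(-\infty,0)$. With the tuning (2.4), let $\tilde f_n^\circ$ minimize (2.3) over all $f_{n-k,v}$ and $f^\circ_{n-k,v}$ with $v\in\mathcal L(\varepsilon,T)$. Then*

$$E\|\tilde f_n^\circ-f\|^2\le(1+o(1))\min\{R_n^*(f),R_n^\circ(f)\}.$$

**PROOF.** Put $f_e(x)=f(|x|)$. For even $w$, the IMSE of $f^\circ_{n,w}$ is

$$\tfrac12\|w*f_e-f_e\|^2+n^{-1}\big\{\|w\|^2+E(w*w)(2X_1)-\tfrac12\|w*f_e\|^2\big\}.$$

This differs by at most $n^{-1}\sup f$ from the functional $J(w)$ formed with $S(dt)=\pi^{-1}(\operatorname{Re}\hat f(t))^2dt$. This measure satisfies the hypothesis of Lemma 2.4 and is at most $2S_f$. As in (2.16), the list therefore contains a kernel whose folded estimator has IMSE at most $(1+o(1))R_n^\circ(f)$. The same holds for the unfolded estimator and $R_n^*(f)$. The number of candidates has only doubled, so Lemma 2.3 applies as in the proof of Theorem 2.1(i). □

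Table 1 lists the classical expansions. Up to a factor $1+o(1)$, the first two entries bound the IMSE of $\tilde f_n$ and the third bounds that of $\tilde f_n^\circ$. Neither rule is told the type of singularity or the value of any functional of $f$ in the table.

**Table 1.** Classical optimum risks that the selected estimators match ($d=1$).

| Density | Optimum kernel | Asymptotic IMSE |
|---|---|---|
| $f''\in L^2(\mathbb R)$ | Epanechnikov | $\frac34\,15^{-1/5}\lVert f''\rVert^{2/5}n^{-4/5}$ |
| $f\in C^1[0,1]$, zero elsewhere, $f(0)+f(1)>0$ | van Eeden | $\frac12\{f(0)^2+f(1)^2\}^{1/2}n^{-1/2}$ |
| $f=0$ on $(-\infty,0)$, $f',f''\in L^2(0,\infty)$, $f'(0+)\ne0$ | Ghosh–Huang, folded | $2^{-5/4}\coth(\pi/2)\lvert f'(0+)\rvert^{1/2}n^{-3/4}$ |

Theorem 2.1 itself needs no such expansion. It applies equally to bounded densities with fractional power behavior at an endpoint, and to piecewise smooth densities on bounded regions of $\mathbb R^d$ with jumps across unknown smooth surfaces.

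## 4. The need for smoothness and nonnegativity

In view of Stone's theorem, one might expect (2.5) to hold for every bounded $f$. One might also hope to compete with the best signed kernel, which was determined by Watson and Leadbetter (1963) and studied further by Cline (1990). Both are impossible. Let $R_n^\pm(f)$ be the infimum of (1.2) over all real $w\in L^1\cap L^2$ with $\int w=1$.

**THEOREM 4.1.** *Let $g_n=g_n(\cdot\,;X_1,\dots,X_n)$ be any sequence of estimators.*

(i) *If $0<\beta<4/d$, there is $f\in\mathcal F_\beta$ with $\limsup_n E\|g_n-f\|^2/R_n^*(f)=\infty$.*

(ii) *There is a density $f$ in the Schwartz class with $\limsup_n E\|g_n-f\|^2/R_n^\pm(f)=\infty$.*

Part (ii) is a form of the familiar price of ideal diagonal shrinkage (Donoho and Johnstone (1994)). We include it to show that Theorem 2.1 depends on the sign constraint. Both parts hide a frequency that the kernel may use but the sample cannot reveal.

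**PROOF.** Fix an even Schwartz density $p$ whose Fourier transform is supported in the open unit ball. Constants may now depend on $p$ and $\beta$. Consider numbers $a_j>0$ and increasing positive integers $n_j$, $T_j$ with

$$a_1\le\tfrac14,\qquad a_{j+1}\le\frac{a_j}{j+1},\qquad T_{j+1}\ge20T_j,\qquad\log T_j\ge16n_ja_j^2+2.\tag{4.1}$$

For integers $N_j\in(T_j,2T_j]$ put

$$f(x)=p(x)\Big\{1+\sum_{j\ge1}a_j\cos(2\pi N_jx_1)\Big\}.\tag{4.2}$$

This is a density lying between $p/2$ and $3p/2$. The measure $S_f$ is carried by disjoint unit balls centered at $0$ and at $\pm2\pi N_je_1$, where $e_1$ is the first coordinate vector. The $j$th pair of balls has mass $a_j^2\|p\|^2/2$.

Choose the $N_j$ independently and uniformly. Two densities (4.2) that differ only in $N_j$ are at $L^2$ distance $a_j\|p\|$. Their Kullback–Leibler divergence is bounded by their $\chi^2$ divergence, which is at most $8a_j^2$. Apply Fano's inequality conditionally on the $N_i$ with $i\ne j$. It gives

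$$\Pr\{\|g_{n_j}-f\|\ge a_j\|p\|/2\}\ge1-\frac{8n_ja_j^2+\log2}{\log T_j}\ge\frac12.$$

Now apply the reverse Fatou lemma to the conditional probabilities of these events given $(N_i)_{i\ge1}$. It follows that there is one fixed density (4.2) with

$$\limsup_{j\to\infty}a_j^{-2}E\|g_{n_j}-f\|^2\ge\|p\|^2/8.\tag{4.3}$$

It remains to choose the sequences so that the competing risk at $n_j$ is $o(a_j^2)$ for every density (4.2).

(i) Take $a_j^2=n_j^{-\beta/(1+\beta)}$, $T_j=\lceil\exp(18n_ja_j^2)\rceil$ and $b_j=n_j^{-1/(d+4)}$. Since $\beta/(1+\beta)<4/(d+4)$, we can let $n_j$ grow so fast that (4.1) holds and, for $j\ge2$,

$$T_j\ge1/b_j,\qquad(j+T_{j-1}^4)\,b_j^4\le a_j^2/j.$$

We have $a_j^2\le C(\log T_j)^{-\beta}$, and the $a_j$ decrease at least geometrically. So (2.8) holds and $f\in\mathcal F_\beta$.

At sample size $n_j$ use the kernel

$$w(x)=p_{b_j}(x)\sum_{|l|<j}(1-|l|/j)\,e^{2\pi ilN_jx_1}.$$

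The sum is a Fejér kernel, so $w\ge0$. The terms of $w$ have disjoint spectra, so $\int w=1$ and $\|w\|^2/n_j\le Cjb_j^4$.

On the central ball and on the balls of index less than $j$, we have $\hat w(t)=\hat p(b_jt)$, whence $|1-\hat w|\le Cb_j^2T_{j-1}^2$. On the $j$th pair of balls, $|1-\hat w|\le1/j+Cb_j^2$. On the remaining balls, $|1-\hat w|\le2$. Therefore

$$R_{n_j}^*(f)\le C\{(j+T_{j-1}^4)b_j^4+a_j^2/j^2+a_{j+1}^2\}=o(a_j^2).$$

Together with (4.3), this proves (i).

(ii) Take $T_j=\lceil\exp(18j^2)\rceil$ and $a_j^2=j^2/n_j$. Let $n_j$ grow so fast that (4.1) holds and $a_j\le T_j^{-j}$. All derivatives of the series in (4.2) are then bounded, so $f$ is a Schwartz function.

Let $h$ be a real even Schwartz function with $\hat h=1$ on the unit ball and $\hat h=0$ outside the ball of radius $2$. The signed kernel

$$w(x)=h(x)\Big\{1+2\sum_{i\le j}\cos(2\pi N_ix_1)\Big\}$$

has integral one and $\|w\|^2=(2j+1)\|h\|^2$. Its Fourier transform equals one on the central ball and the balls of index at most $j$, and vanishes on the others. Hence $R_{n_j}^\pm(f)\le C(j/n_j+a_{j+1}^2)=o(a_j^2)$, and (4.3) proves (ii). □
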